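# Likelihood Cross-Validation over Normal Scale Mixtures Attains the Optimal Universal Hellinger Constant

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* Primary 62G07, Secondary 62G20.

*Key words and phrases:* cross-validation, kernel selection, Hellinger distance, oracle inequality, universal consistency.

## Summary

The whole kernel of a density estimator is chosen by maximizing the leave-one-out likelihood over all scale mixtures of normal densities. For every density on $\mathbb R^d$, the squared Hellinger risk is then at most $2+\varepsilon$ times that of the normal kernel with the best bandwidth, plus $C(d,\varepsilon)(\log n)^{11}/n$. The remainder is asymptotically negligible for each fixed density. The comparison extends to all mixture kernels with bandwidths in a polynomial range. No density estimator has a limiting constant below 2 for all densities. Least squares cross-validation over the same kernels is $L^1$ inconsistent for some unbounded density. Corresponding bounds are proved for power divergences and for convex combinations of finitely many nonnegative delta sequence estimators.

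## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. Marron (1985) compared the Kullback-Leibler (likelihood) and least squares forms of cross-validation for estimating $f$. His comparison mostly favored least squares, partly because his theory for the likelihood needed $f$ to be bounded away from zero on the region of interest and the estimators to converge uniformly there. He also noted that the likelihood is better matched to Hellinger distance, and he conjectured that cross-validation could be used to select the kernel.

This paper shows that these points are connected. When the likelihood selects the kernel from the convex class of normal scale mixtures, no condition on $f$ is needed. The squared Hellinger risk is asymptotically within a factor 2 of that of the best bandwidth, and no method can guarantee a smaller factor. The criterion is the classical one, with no trimming, penalty, sample splitting or restriction on the bandwidths. Least squares, given the same freedom, need not be consistent.

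Sections 2 and 3 define the estimators and selectors. Section 4 contains the results, and section 5 discusses their scope and earlier work. Sections 6 to 9 give the proofs.

## 2. Mixtures of delta sequence estimators

Here a *delta sequence* is a Borel function $\delta(x,y)\ge0$ with $\int\delta(x,y)\,dx\le1$ for all $y$. It is *proper* if equality always holds. The estimator and its leave-one-out versions are

$$\hat f_\delta(x)=n^{-1}\sum_{i}\delta(x,X_i),\qquad \hat f_{\delta,j-}(x)=(n-1)^{-1}\sum_{i\ne j}\delta(x,X_i).$$

When $\delta(x,y)=K(x-y)$, write $\hat f_K$. Two convex families will be used.

*Normal scale mixtures.* Let $\varphi_h$ be the $N(0,h^2I_d)$ density. Let $\mathcal K$ be the class of kernels

$$K_\mu=\int\varphi_h\,d\mu(h),$$

where $\mu$ is a probability measure on $(0,\infty)$. In one dimension this class contains the normal, Student, Laplace and logistic kernels, at all bandwidths. Let $\mathcal K_n(a)$ be the subclass with $\mu$ carried by $[n^{-a},n^a]$.

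*Finite combinations.* Given proper delta sequences $\delta_1,\dots,\delta_M$, such as kernels and histograms, put $\delta_\pi=\sum_m\pi_m\delta_m$ for probability vectors $\pi$. Write $\hat f_\pi$ for the estimator.

## 3. Cross-validation selectors

The likelihood criterion of Habbema, Hermans and van den Broek (1974), and the least squares criterion of Rudemo (1982) and Bowman (1984), are

$$KL(\delta)=\prod_{j}\hat f_{\delta,j-}(X_j),\qquad LS(\delta)=\int\hat f_\delta^{\,2}-2n^{-1}\sum_j\hat f_{\delta,j-}(X_j).$$

Let $\hat K$ be any maximizer of $KL$ over all of $\mathcal K$. One exists when the observations are distinct. Indeed, $\varphi_h(x)$ increases in $h$ up to $|x|/\sqrt d$ and then decreases, so $\mu$ may be confined to a compact interval determined by the data.

Similarly, let $\hat\pi$ maximize $KL(\delta_\pi)$, after omitting any factor that vanishes for every $\pi$.

If $\hat\delta$ is either maximizer, differentiation along a segment gives

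$$n^{-1}\sum_j\frac{\hat f_{\delta,j-}(X_j)}{\hat f_{\hat\delta,j-}(X_j)}\le1\tag{3.1}$$

for every $\delta$ in the same family, with the convention $0/0=0$.

## 4. Theorems

Fix $0<\alpha<1$ and put $\beta=1-\alpha$. For $g\ge0$ with $\int g\le1$, define

$$D_\alpha(f,g)=1-\int f^\alpha g^\beta,\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2 .$$

For densities, $H^2=2D_{1/2}$, and $D_\alpha/\beta$ tends to the Kullback-Leibler divergence as $\alpha\uparrow1$. The selectors do not depend on $\alpha$, or on the numbers $a$ and $\varepsilon$ below.

**Theorem 1.** *Let $a>0$. There is a constant $C=C(a,d,\alpha)$ with the following property. For every density $f$, every $n\ge4$ and every $\varepsilon\in(0,1)$, with probability at least $1-2n^{-2}$, every maximizer $\hat K$ satisfies*

$$D_\alpha(f,\hat f_{\hat K})\le\Big(\frac1\alpha+\varepsilon\Big)\inf_{K\in\mathcal K_n(a)}D_\alpha(f,\hat f_K)+\frac{C(\log n)^{11}}{\varepsilon^{2+2/\beta}\,n}.$$

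**Theorem 2.** *There is a constant $C=C(\alpha)$ with the following property. For every density $f$, all proper delta sequences $\delta_1,\dots,\delta_M$, every $n\ge4$ and every $\varepsilon\in(0,1)$, with probability at least $1-n^{-2}$, every maximizer $\hat\pi$ satisfies*

$$D_\alpha(f,\hat f_{\hat\pi})\le\Big(\frac1\alpha+\varepsilon\Big)\inf_\pi D_\alpha(f,\hat f_\pi)+\frac{CM^3(\log n)^{5}}{\varepsilon^{2+2/\beta}\,n}.$$

Theorem 1 has the following consequences.

**Corollary 1.** *For every density $f$ and every $a>0$, almost surely $\int|\hat f_{\hat K}-f|\to0$ and*

$$\limsup_{n\to\infty}\frac{D_\alpha(f,\hat f_{\hat K})}{\inf_{K\in\mathcal K_n(a)}D_\alpha(f,\hat f_K)}\le\frac1\alpha .$$

*If $f$ is bounded and has a finite moment of some positive order, the infimum may be taken over all of $\mathcal K$.*

Let $O_n(f)=\inf_{h>0}E\,D_\alpha(f,\hat f_{\varphi_h})$ be the risk of the best bandwidth.

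**Corollary 2.** *Let $\hat K$ be chosen measurably. For every density $f$, $n\ge4$ and $\varepsilon\in(0,1)$,*

$$E\,D_\alpha(f,\hat f_{\hat K})\le\Big(\frac1\alpha+\varepsilon\Big)O_n(f)+\frac{C(d,\alpha)(\log n)^{11}}{\varepsilon^{2+2/\beta}\,n}.$$

*Moreover, $\limsup_n E\,D_\alpha(f,\hat f_{\hat K})/O_n(f)\le1/\alpha$ for every $f$.*

The constant $1/\alpha$, which is 2 for squared Hellinger distance, is the best possible.

**Theorem 3.** *Let $\tilde f_n$ be any sequence of density-valued estimators. There is a density $f\le2$ on $[0,1]^d$ such that*

$$\limsup_{n\to\infty}E\,D_\alpha(f,\tilde f_n)/O_n(f)\ge1/\alpha .$$

Least squares has no such universal guarantee.

**Theorem 4.** *There are an unbounded density $f$ and a number $c>0$ such that, for infinitely many $n$, the following holds with probability at least $1/2$: every $K\in\mathcal K$ with $LS(K)\le\inf_{\mathcal K}LS+1$ satisfies $\int|\hat f_K-f|\ge c$.*

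## 5. Remarks

**5.1** With a fixed light-tailed kernel, one remote observation can force the likelihood to enlarge the bandwidth everywhere. A mixture can accommodate that observation by giving weight about $1/n$ to a wide component. The constant $1/\alpha$ comes from Hölder's inequality,

$$\int f^\alpha g^\beta\le\Big(\int g\Big)^{\beta^2}\Big(\int fg/g'\Big)^{\alpha\beta}\Big(\int f^\alpha g'^{\beta}\Big)^{\alpha}.$$

Condition (3.1) is an empirical form of $\int fg/g'\le1$. Most of the proof consists in transferring it to the population with an error small relative to the loss.

**5.2** The results support the conjecture on kernel selection in Remark 5.3 of Marron (1985), for the class $\mathcal K$ and the losses $D_\alpha$. Theorem 2 is a convex version of Rudemo's proposal to compare different estimators by cross-validation. Nonnegativity is used throughout, so higher order kernels and signed orthogonal series are not covered. The constant $1/\alpha$ is a worst case, and it is not claimed that the ratio tends to 1 for smooth $f$. The logarithmic powers have not been optimized.

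**5.3** For a fixed kernel, Chow, Geman and Wu (1983) proved consistency of the likelihood selector under boundedness and compact support conditions. Schuster and Gregory (1981) and Broniatowski, Deheuvels and Devroye (1989) showed how tails destroy consistency. Hall (1987) obtained Kullback-Leibler optimality when the tails of the kernel and density are suitably matched. Van der Laan, Dudoit and Keleş (2004) treated growing validation samples and candidates bounded away from zero and infinity.

For least squares, Stone (1984) proved $L^2$ optimality for bounded densities, and Devroye (1989) proved inconsistency for some densities when the kernel is fixed. Theorem 4 shows that freeing the kernel does not repair this. Kernel selection in $L^2$ was studied by Dalelane (2005) and by Lerasle, Magalhães and Reynaud-Bouret (2016).

The closest results valid for every density use sample splitting and specially constructed tests. Devroye and Lugosi (1997) obtain the asymptotic factor 3 in $L^1$. Birgé (2006) obtains Hellinger oracle inequalities with larger constants, relative to estimators built on part of the sample. Corollary 2 compares with the full-sample estimators and has the optimal constant.

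**5.4** Combining density estimators by cross-validated likelihood is the stacking method of Smyth and Wolpert (1999). The robustness of ordinary maximum likelihood over a fixed convex model is known; see Patilea (2001) and Baraud and Birgé (2018). Lemma 6 adds a random ordering to the dyadic argument of Bousquet, Klochkov and Zhivotovskiy (2020). The hidden oscillations used for Theorem 3 follow the total variation lower bounds of Chan, Diakonikolas, Servedio and Sun (2014) and Bousquet, Kane and Moran (2019).

**5.5** Computing $\hat K$ is a concave maximization of the type studied by Lindsay (1983). The proofs use only (3.1), and remain valid with $1+1/n$ on its right side. By linearity this condition need only be checked for the kernels $\varphi_h$, which gives a stopping rule.

## 6. Proof of Theorems 1 and 2

Write $D=D_\alpha$ and $F(A)=\int_Af$. Constants $C,c>0$ may change from line to line. In Lemmas 1 to 4 they depend only on $\alpha$.

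The function $\ell(z,y)=\alpha z+\beta y-z^\alpha y^\beta$ lies between two positive multiples of $(\sqrt z-\sqrt y)^2$. Hence, for subprobability densities $g$,

$$D(f,g)=\int\ell(f,g)+\beta\Big(1-\int g\Big)\ge cH^2(f,g).\tag{6.1}$$

Also $\|f-g\|_1\le2H(f,g)$, and $D(f,\cdot)$ is convex and nonincreasing. Hölder's inequality gives

$$\int_Af^\alpha g^\beta\le F(A)^\alpha\Big(\int_Ag\Big)^\beta,\qquad|D(f,g)-D(f,g')|\le\|g-g'\|_1^\beta.\tag{6.2}$$

It suffices to prove the theorems for $\varepsilon$ below a small constant depending on $\alpha$, and with $C\varepsilon$ in place of $\varepsilon$ in the leading factor. Put $\eta=\varepsilon^{1/\beta}\le1/2$, $T=\beta^{-1/\alpha}$ and $L=T/\eta$. Define

$$q(u,w)=\min\{T,\ u/\max(w,\eta)\},\qquad u,w\ge0.$$

Then $q(1,1)=1$, $q(u,w)\le u/w$, and

$$|q(u,w)-q(u',w')|\le L\{(1\wedge|u-u'|)+(1\wedge|w-w'|)\}.\tag{6.3}$$

**Lemma 1.** *For subprobability densities $g$ and $g'$,*

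$$(1-C\varepsilon)D(f,g')\le\alpha^{-1}D(f,g)+\beta\Big[\int_{f>0}q(g/f,g'/f)f-1\Big].$$

*Proof.* First,

$$u^\beta\le\beta^2u+\alpha\beta\,q(u,w)+\alpha w^\beta+\alpha\varepsilon1\{w<1/2\}.$$

To see this, put $\bar w=\max(w,\eta)$. If $q=u/\bar w$, apply the arithmetic-geometric mean inequality to $u,\ u/\bar w,\ \bar w^\beta$ with weights $\beta^2,\alpha\beta,\alpha$. If $q=T$, apply it to $\beta u,\ \beta T$ with weights $\beta,\alpha$.

Now set $u=g/f$ and $w=g'/f$, and integrate against $f$. The weights $\beta^2,\alpha\beta,\alpha$ sum to one, and $F(g'<f/2)\le CH^2(f,g')\le CD(f,g')$. Rearranging gives the result. ∎

The next two lemmas are proved in section 7. Let $g_m$ be the estimator built from $\delta$ and the first $m$ observations, and put $r_m(\delta)=EH^2(f,g_m)$.

**Lemma 2.** *(a) If $n/4\le m\le n$, then $r_m(\delta)\le Cr_n(\delta)$.*

*(b) For $t\ge1$, with probability at least $1-e^{-t}$,*

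$$H^2(f,g_m)\le C\{r_m(\delta)+t/m\}\quad\text{and}\quad r_m(\delta)\le C\{H^2(f,g_m)+t/m\}.$$

Given delta sequences $\delta,\delta'$ and a nonrandom Borel set $G\subset\{f>0\}$, put

$$q_j(x)=1_G(x)\,q\Big(\frac{\hat f_{\delta,j-}(x)}{f(x)},\frac{\hat f_{\delta',j-}(x)}{f(x)}\Big),\qquad\Delta(p)=\frac{p^3(\log n)^2}{\varepsilon^{2+2/\beta}\,n}.$$

For a random variable, $\|\cdot\|_p$ denotes its $L^p$ norm.

**Lemma 3.** *For $n\ge4$ and $p\ge2\log n$,*

$$\Big\|n^{-1}\sum_j\Big[q_j(X_j)-\int q_jf\Big]\Big\|_p\le C\varepsilon\{r_n(\delta)+r_n(\delta')+F(G^c)\}+C\Delta(p).$$

These combine into a uniform bound. Put $\Gamma(\delta,\delta')=[n^{-1}\sum_jq_j(X_j)-1]^+$.

**Lemma 4.** *Let $\mathcal N$ be a finite nonrandom set of delta sequences, and let $p=2\log(2n\,\#\mathcal N)$. With probability at least $1-n^{-2}$, for all $\delta,\delta'\in\mathcal N$,*

$$D(f,\hat f_{\delta'})\le(\alpha^{-1}+C\varepsilon)D(f,\hat f_\delta1_G)+2\Gamma(\delta,\delta')+C\Delta(p).$$

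*Proof.* Apply Lemma 1 with $g=\hat f_{\delta,j-}1_G$ and $g'=\hat f_{\delta',j-}$, and average over $j$. The leave-one-out estimators average to the full estimator. By convexity, the average of $D(f,g')$ is therefore at least $D(f,\hat f_{\delta'})$. Since also $\hat f_{\delta,j-}\le n\hat f_\delta/(n-1)$, the average of $\hat f_{\delta,j-}^{\,\beta}$ is at least $(1-1/n)\hat f_\delta^{\,\beta}$. Thus

$$(1-C\varepsilon)D(f,\hat f_{\delta'})\le\alpha^{-1}\{D(f,\hat f_\delta1_G)+n^{-1}\}+\beta\Big[n^{-1}\sum_j\int q_jf-1\Big].$$

Use Lemma 3 with Markov's inequality, and Lemma 2(b) with $t=p$. Outside an event of probability $2(\#\mathcal N)^2e^{-p}\le n^{-2}$, the last bracket is, for all pairs, at most

$$\Gamma(\delta,\delta')+C\varepsilon\{H^2(f,\hat f_\delta)+H^2(f,\hat f_{\delta'})+F(G^c)\}+C\Delta(p).$$

By (6.1), the first and third terms in braces are at most $CD(f,\hat f_\delta1_G)$. The second is at most $CD(f,\hat f_{\delta'})$ and is absorbed on the left. ∎

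**Proof of Theorem 2.** Since $D\le1$, assume $M\le n$. Put $\zeta=n^{-1-1/\beta}$. Let $\mathcal N$ consist of all $\sum_mv_m\delta_m/(1+M\zeta)$, where the $v_m$ are nonnegative integer multiples of $\zeta$ with sum at most $1+M\zeta$. Then $p\le CM\log n$. Take $G=\{f>0\}$.

Given $\pi$, obtain $\delta\in\mathcal N$ by taking $v$ to be $\pi$ rounded down. Obtain $\delta'$ by taking $v$ to be $\hat\pi$ rounded up. By (3.1), $\Gamma(\delta,\delta')=0$. By (6.2), these replacements change the losses by at most $C/n$. Lemma 4 completes the proof. ∎

Theorem 1 needs a net of kernels. Below, $\xi$ is a standard normal vector in $\mathbb R^d$.

**Lemma 5.** *Fix $b,b'>0$. Any family of kernels $K_\mu$, with $\mu$ a subprobability measure on $[n^{-b},n^b]$, contains a subfamily of size at most $\exp\{C(\log n)^3\}$ which approximates every member to within $Cn^{-b'}$, both uniformly and in $L^1$. Here $C=C(b,b',d)$.*

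*Proof.* Cover the bandwidth range by $O(\log n)$ intervals $[h_0,\sqrt2h_0]$. On such an interval put $y=|x|^2/(2h_0^2)$ and $z=1-h_0^2/h^2\in[0,1/2]$. Then

$$e^{-|x|^2/(2h^2)}=\sum_{k\ge0}z^k\,e^{-y}y^k/k!,$$

and the terms with $k>k_0$ contribute at most $2^{-k_0}$. So, to any prescribed polynomial accuracy, each $K_\mu$ is uniformly approximated by a combination of $O((\log n)^2)$ fixed functions bounded by 1, with coefficients in $[0,n^{bd}]$.

Round the coefficients to a fine polynomial grid, and keep one member of the family from each occupied cell. This proves the uniform assertion. The $L^1$ assertion follows, on increasing the accuracy, from

$$\|K-K'\|_1\le Cn^{(b+1)d}\|K-K'\|_\infty+2P(|\xi|>n).\qquad∎$$

**Proof of Theorem 1.** Let $b\ge a$ be large, depending only on $a,d,\alpha$. With $B(x,\rho)$ denoting a ball, put

$$G=\{x:\ f(x)\ge n^{-b},\ F(B(x,n^{-b}))\le n^{-4}\}.$$

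The first step is to show that

$$D(f,\hat f_K1_G)\le D(f,\hat f_K)+C/n,\qquad K\in\mathcal K_n(a).\tag{6.4}$$

By Fubini's theorem, the second condition defining $G$ fails on a set of volume at most $Cn^{4-bd}$, and $\hat f_K\le n^{ad}$. Next let $U$ be the union of the balls $B(X_i,n^{a+1})$. Then

$$F(U\cap\{f<n^{-b}\})\le Cn^{1+(a+1)d-b},\qquad\int_{U^c}\hat f_K\le P(|\xi|>n).$$

These three sets cover $G^c$. Applying the first inequality of (6.2) to each proves (6.4) for large $b$.

With probability at least $1-n^{-2}$, no observation in $G$ has another observation within distance $n^{-b}$. Let $\hat K_0$ be the part of $\hat K$ with bandwidths in $[n^{-b-1},n^{b+1}]$. For $h$ outside this interval and $|x|\ge n^{-b}$, one has $\varphi_h(x)\le Cn^{-b-1}$. Hence, on this event,

$$0\le\hat f_{\hat K,j-}(X_j)-\hat f_{\hat K_0,j-}(X_j)\le Cf(X_j)/n\qquad\text{whenever }X_j\in G.\tag{6.5}$$

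Let $\mathcal N$ be the net of Lemma 5 for all subprobability mixtures on $[n^{-b-1},n^{b+1}]$, with $b'=b+1+1/\beta$. Given $K\in\mathcal K_n(a)$, let $\delta,\delta'\in\mathcal N$ approximate $K$ and $\hat K_0$ respectively. By (6.3) and (6.5),

$$q_j(X_j)\le\hat f_{K,j-}(X_j)/\hat f_{\hat K,j-}(X_j)+CL/n .$$

So (3.1) gives $\Gamma(\delta,\delta')\le CL/n$. Monotonicity of $D$, (6.2) and (6.4) give

$$D(f,\hat f_{\hat K})\le D(f,\hat f_{\hat K_0})\le D(f,\hat f_{\delta'})+C/n,\qquad D(f,\hat f_\delta1_G)\le D(f,\hat f_K)+C/n .$$

Lemma 4, with $p\le C(\log n)^3$, completes the proof. ∎

## 7. Proof of Lemmas 2 and 3

**Proof of Lemma 2.** The function $\Phi_z(y)=y^2/(z+|y|)$ is even and convex, and $\Phi_z(2y)\le4\Phi_z(y)$. For $y\ge0$, $\Phi_z(y-z)$ is within constant factors of $(\sqrt y-\sqrt z)^2$. Part (a) therefore follows from Jensen's inequality and the identity

$$g_m-f=\frac nmE[g_n-f\mid X_1,\dots,X_m]-\Big(\frac nm-1\Big)E[g_n-f].$$

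Part (b) uses the following consequence of Theorem 1.4 of Talagrand (1996). For a countable class of functions $k$ with $|k|\le2$, let $S=\sup_k\sum_ik(X_i)$ and $V=E\sup_k\sum_ik(X_i)^2$. Then, for $t\ge1$,

$$P\{|S-ES|>C(\sqrt{Vt}+t)\}\le e^{-t}.$$

Write $r=r_m(\delta)$, $H=H(f,g_m)$ and $s=r+t/m$. Define

$$Z=\sup\Big\{\int\omega(g_m-f):\ |\omega|\le1,\ \int\omega^2f\le s\Big\}.$$

A countable subclass, dense for local convergence in measure, gives the same supremum. Moreover,

$$\min(H^2,\sqrt s\,H)\le Z\le H^2+2\sqrt s\,H.\tag{7.1}$$

For the upper bound, write $g_m-f=(\sqrt{g_m}-\sqrt f)^2+2\sqrt f(\sqrt{g_m}-\sqrt f)$. For the lower bound, take $\omega=\min(1,\sqrt s/H)(\sqrt{g_m}-\sqrt f)/(\sqrt{g_m}+\sqrt f)$.

With $k(y)=\int\omega(x)\{\delta(x,y)-f(x)\}dx$, the Cauchy-Schwarz inequality gives

$$m^{-1}\sum_ik(X_i)^2\le2\int\omega^2g_m+2s\le6s+4H^2 .$$

Thus $V\le10ms$. It follows that $\operatorname{var}Z\le Cs/m$, and that $|Z-EZ|\le C\sqrt{st/m}$ with probability at least $1-e^{-t}$.

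By (7.1), $EZ\le3s$ and $H^2\le Z+Z^2/s$. This proves the first inequality in (b). Taking expectations also gives $r\le4EZ+C/m$. If $r\ge C_1t/m$ with $C_1$ large, then $Z\ge r/6$ on the same event, and (7.1) yields $H^2\ge cr$. If $r<C_1t/m$, the second inequality is trivial. ∎

The dependence among leave-one-out terms is handled by the next lemma.

**Lemma 6.** *Let $\sigma_1,\dots,\sigma_n$, $n\ge2$, be independent uniform signs. Suppose that $u_j(\sigma)$ does not depend on $\sigma_j$, and changes by at most $a_{ij}$ when $\sigma_i$ is reversed. Then, for $p\ge2$,*

$$\Big\|\sum_j\sigma_ju_j\Big\|_p\le Cp\log n\,\Big\{\sum_j(Eu_j)^2+\sum_{i\ne j}a_{ij}^2\Big\}^{1/2}.$$

*Proof.* Add zero terms so that there are $2^k<2n$ indices. Arrange the indices in some order, and form the nested dyadic blocks. Let $u_j^l$ be the average of $u_j$ over the signs in the block of size $2^l$ containing $j$. Then $u_j^0=u_j$ and $u_j^k=Eu_j$.

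Let $B$ be a block of size $2^l$, $l<k$, with sibling $B'$. For $j\in B$, the difference $u_j^l-u_j^{l+1}$ does not depend on the signs in $B$. By the bounded differences inequality in the signs of $B'$, its $L^p$ norm is at most $C(p\sum_{i\in B'}a_{ij}^2)^{1/2}$. Khintchine's inequality in the signs of $B$, followed by Minkowski's inequality, gives

$$\Big\|\sum_{j\in B}\sigma_j(u_j^l-u_j^{l+1})\Big\|_p\le Cp\Big(\sum_{j\in B,\,i\in B'}a_{ij}^2\Big)^{1/2}.$$

Sum over blocks and levels, and use the Cauchy-Schwarz inequality:

$$\Big\|\sum_j\sigma_j(u_j-Eu_j)\Big\|_p\le Cp\sum_{l<k}\Big(2^{k-l}\sum_{|B|=2^l}\ \sum_{j\in B,\,i\in B'}a_{ij}^2\Big)^{1/2}.$$

The left side does not depend on the order. In a uniformly random order, two given indices lie in sibling blocks of size $2^l$ with probability $2^l/(2^k-1)$. By Jensen's inequality, each level therefore contributes on average at most $Cp(\sum a_{ij}^2)^{1/2}$. Khintchine's inequality bounds the remaining sum $\sum_j\sigma_jEu_j$. ∎

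**Proof of Lemma 3.** Put $r=r_n(\delta)+r_n(\delta')$. A sum $S$ of independent variables in $[0,1]$ satisfies

$$\|S\|_p\le C(ES+p).\tag{7.2}$$

*Step 1: removal of two sets.* Let $G_1$ be the part of $G$ where both $E\hat f_\delta$ and $E\hat f_{\delta'}$ are at most $f/\varepsilon$. Convexity gives $H^2(f,E\hat f_\delta)\le r_n(\delta)$, and likewise for $\delta'$. Hence $F(G\setminus G_1)\le C\varepsilon r$. Write

$$q_j=1-1_{G^c}+1_{G\setminus G_1}(q_j-1)+\tau_j,\qquad\tau_j=1_{G_1}(q_j-1).$$

By Bernstein's inequality, $1_{G^c}$ contributes at most $\varepsilon F(G^c)+Cp/(\varepsilon n)$ to the norm in the lemma. By (7.2), the next term contributes at most $C(\varepsilon r+p/n)$. It remains to bound

$$W=\sum_j\Big[\tau_j(X_j)-\int\tau_jf\Big].$$

*Step 2: the leave-one-out errors.* Let $\psi(y)=1\wedge(y-1)^2$, so that $\psi(y)\le6(\sqrt y-1)^2$. Put

$$\Psi=\sum_{\gamma\in\{\delta,\delta'\}}\sum_j\psi\big(\hat f_{\gamma,j-}(X_j)/f(X_j)\big).$$

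The claim is that

$$\|\Psi\|_p\le C(nr+p).\tag{7.3}$$

Let $\hat f_{\gamma,I}$ be the estimator based on the observations indexed by $I$. Split the indices other than $j$ into sets of sizes $m_1=\lfloor(n-1)/2\rfloor$ and $m_2=n-1-m_1$. Both sizes lie in $[n/4,n/2]$. The value of $\psi$ at a convex combination of two numbers is at most the sum of its values at those numbers. Averaging over all splits gives

$$\Psi\le2\sum_\gamma\sum_{l=1,2}\ \operatorname*{ave}_{|I|=m_l}\ \sum_{j\notin I}\psi\big(\hat f_{\gamma,I}(X_j)/f(X_j)\big).$$

Given the observations in $I$, the inner sum has independent terms and mean at most $6nH^2(f,\hat f_{\gamma,I})$. Lemma 2 gives $\|H^2(f,\hat f_{\gamma,I})\|_p\le C(r+p/n)$. So (7.2) proves (7.3).

*Step 3: symmetrization.* Take $2n$ independent observations $X_i^+,X_i^-$ and independent uniform signs $\sigma_i$. A superscript $\sigma$ indicates a quantity computed from the sample $(X_i^{\sigma_i})_i$. Put

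$$u_j(\sigma)=\tau_j^\sigma(X_j^+)-\tau_j^\sigma(X_j^-).$$

This does not depend on $\sigma_j$. The unselected observations form an independent sample, so Jensen's inequality gives $\|W\|_p\le\|\sum_j\sigma_ju_j\|_p$.

Condition on the $2n$ observations. For $x\in\{X_j^+,X_j^-\}$, put

$$v(\gamma,j,x)=E_\sigma\,\psi\big(\hat f^\sigma_{\gamma,j-}(x)/f(x)\big).$$

Since $\hat f^\sigma_{\gamma,j-}$ does not involve $\sigma_j$, the sum of $v$ over $\gamma$, $j$ and both choices of $x$ equals $2E_\sigma\Psi^\sigma$. Thus (6.3) gives

$$\sum_j(E_\sigma u_j)^2\le CL^2E_\sigma\Psi^\sigma.\tag{7.4}$$

For such a triple $(\gamma,j,x)$ with $x\in G_1$, and for $i\ne j$, put

$$y_i=\frac{\gamma(x,X_i^+)-\gamma(x,X_i^-)}{(n-1)f(x)}.$$

By (6.3), Lemma 6 applies with $a_{ij}=L\sum_{\gamma,x}(1\wedge|y_i|)$. Note that

$$\sum_i\sigma_iy_i=\{\hat f^\sigma_{\gamma,j-}(x)-\hat f^{-\sigma}_{\gamma,j-}(x)\}/f(x).$$

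The Paley-Zygmund inequality therefore gives

$$1\wedge\sum_iy_i^2\le CE_\sigma\Big[1\wedge\Big(\sum_i\sigma_iy_i\Big)^2\Big]\le Cv(\gamma,j,x).$$

Let $S^*$ be the maximum of $\sum_i(1\wedge|y_i|)$ over these triples, or zero if there are none. Then $\sum_i(1\wedge|y_i|)^2\le(1+S^*)(1\wedge\sum_iy_i^2)$, and so

$$\sum_{i\ne j}a_{ij}^2\le CL^2(1+S^*)E_\sigma\Psi^\sigma.\tag{7.5}$$

Now remove the conditioning. Given only $x\in G_1$, the sum $\sum_i(1\wedge|y_i|)$ has independent terms and mean at most $2/\varepsilon$. There are at most $4n$ triples and $p\ge2\log n$, so (7.2) gives $\|1+S^*\|_p\le Cp/\varepsilon$. Lemma 6, (7.3)–(7.5) and the Cauchy-Schwarz inequality yield

$$n^{-1}\|W\|_p\le CLp\log n\,\Big(\frac p{\varepsilon n}\Big)^{1/2}\Big(r+\frac pn\Big)^{1/2}\le\varepsilon r+C\Delta(p).\qquad∎$$

## 8. Proof of the corollaries

Constants in this section may depend on $f$.

**Lemma 7.** *For every density $f$ there is $c>0$ such that $EH^2(f,\hat f_K)\ge cn^{-4/(d+4)}$ for all $n$ and all $K\in\mathcal K$.*

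*Proof.* Let $K=K_\mu$ and $r=EH^2(f,\hat f_K)$. One may assume that $r$ is below a small constant. Let $\chi$ be the characteristic function of $f$. Since $f*\varphi_1\le1$,

$$2\sqrt r\ge\int(f*\varphi_1)(f-K*f)=(2\pi)^{-d}\iint|\chi(t)|^2e^{-|t|^2/2}(1-e^{-h^2|t|^2/2})\,dt\,d\mu(h).$$

The right side is at least $c\int(1\wedge h^2)\,d\mu$. Hence $K$ gives mass at least $1/2$ to $B(0,\rho)$, where $\rho=Cr^{1/4}$.

Take an independent sample $X_i'$, with estimator $\hat f_K'$. Put $Y_i=K(\cdot-X_i)$, $Y_i'=K(\cdot-X_i')$ and $S=\sum_i(Y_i+Y_i')$. Interchanging $X_i$ and $X_i'$ leaves $S$ unchanged, so the cross terms below vanish. With $B=B(X_1,\rho)$,

$$8r\ge E\int\frac{(\hat f_K-\hat f_K')^2}{\hat f_K+\hat f_K'}=E\int\frac{(Y_1-Y_1')^2}{S}\ge E\,\frac{\{\int_B(Y_1-Y_1')\}^2}{\int_BS}.$$

Let $f^*$ be the Hardy-Littlewood maximal function of $f$. It is finite almost everywhere, so $P(f^*(X_1)\le\lambda)\ge1/2$ for some $\lambda$. The function $1_{B(0,\rho)}*K$ is radially nonincreasing. Therefore, given $X_1$, each summand of $S$ other than $Y_1$ has expected integral over $B$ at most $C\rho^df^*(X_1)$.

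For small $\rho$, Markov's inequality shows that, with probability at least $1/4$, both $\int_BY_1'\le1/4$ and $\int_BS\le1+Cn\rho^d$. Since $\int_BY_1\ge1/2$, this gives $r\ge c/(1+nr^{d/4})$, which proves the lemma. ∎

**Proof of Corollary 1.** Apply Lemma 2(b), with $t=C(\log n)^3$, to a net for $\mathcal K_n(a)$ from Lemma 5. By Lemma 7, (6.1), (6.2) and the Borel-Cantelli lemma, almost surely

$$\inf_{K\in\mathcal K_n(a)}D(f,\hat f_K)\ge cn^{-4/(d+4)}\quad\text{for all large }n.$$

Theorem 1 now gives the ratio bound. For consistency, take $a=1$ and compare with $\varphi_h$ for $h=n^{-1/(2d)}$. That estimator is strongly $L^1$ consistent for every $f$ (Devroye, 1983).

Suppose next that $f$ is bounded and has a finite moment of order $\nu>0$. Given $K_\mu\in\mathcal K$, move the mass of $\mu$ outside $[n^{-a},n^a]$ to $h=1$. This increases the loss by at most $\int f^\alpha g_-^\beta+\int f^\alpha g_+^\beta$, where $g_-$ and $g_+$ are the parts of the estimator with $h<n^{-a}$ and $h>n^a$.

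All but $P(|\xi|>n)$ of the mass of $g_-$ lies in $n$ balls of total $F$-measure at most $Cn^{1+(1-a)d}$. The function $g_+$ has mass at most $Cn^{-ad/2}$ on $B(0,n^{a/2})$, whose complement has $F$-measure at most $Cn^{-a\nu/2}$. For large $a$, (6.2) bounds the increase by $C/n$, uniformly in $\mu$. This proves the last assertion. ∎

**Proof of Corollary 2.** Rescaling the data rescales the maximizers of $KL$ and leaves $D$ unchanged. Given $h$, apply Theorem 1 with $a=1$ to the sample $X_i/h$, and compare with $\varphi_1$. The constant in that theorem does not depend on the density. Take expectations, using $D\le1$, and then the infimum over $h$. The limiting statement follows from Lemma 7. ∎

## 9. Proof of Theorems 3 and 4

**Proof of Theorem 3.** Let $\mathcal F$ be the set of densities on $[0,1]^d$ bounded by 2. It is complete in $L^1$. Put $R_n(f)=E_fD(f,\tilde f_n)$. Both $R_n$ and $O_n$ are continuous on $\mathcal F$, because $|D(f,g)-D(f',g)|\le\|f-f'\|_1^\alpha$ and the laws of the samples differ by at most $n\|f-f'\|_1$.

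Fix $0<\gamma<1/\alpha$. The sets

$$\mathcal U_N=\{f\in\mathcal F:\ R_n(f)>\gamma O_n(f)\text{ for some }n\ge N\}$$

are open. By Baire's theorem, applied over all $N$ and a sequence $\gamma\uparrow1/\alpha$, it suffices to show that they are dense.

Choose $s$, the reciprocal of an integer, so small that $s(1-s^\beta)>\gamma(\alpha s+\beta s^2)$. For $0<\theta<s$, define $v>0$ by $\theta s+(1-\theta)v=s^2$. Since $\ell(v,s^2)=O(\theta^2)$, one can fix $\theta$ so that

$$\theta s(1-s^\beta)>\gamma\{\theta(\alpha s+\beta s^2)+\ell(v,s^2)\}.\tag{9.1}$$

Every member of $\mathcal F$ can be approximated by some $f_0\in\mathcal F$ that equals $s^2$ on an arbitrarily small cube $Q$. A member of $\mathcal U_N$ will be found by changing $f_0$ only on $Q$.

Divide $Q$ into $k$ equal parallel slabs. Let $f_1$ equal $s$ on a fraction $\theta$ of each slab, $v$ on the rest of $Q$, and $f_0$ off $Q$. Let $A$ be the part of $Q$ where $f_1=s$.

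Divide $A$ into $l$ cells of equal volume, and each cell into $1/s$ equal parts. Choose one part of each cell, uniformly and independently. Let the random density $f_2\in\mathcal F$ equal 1 on the chosen parts, 0 on the rest of $A$, and $f_1$ elsewhere.

For a fixed density $g$, let $J(g)$ be the average of $D(f_2,g)$ over these choices. It does not depend on $l$, and $|J(g)-J(g')|\le\|g-g'\|_1^\beta$. By (6.1), for every $k$,

$$J(f_1)=|Q|\,\theta s(1-s^\beta),\qquad J(f_0)\le|Q|\{\theta(\alpha s+\beta s^2)+\ell(v,s^2)\}.$$

Choose $h$ so that $\varphi_h*f_0$ is close to $f_0$ in $L^1$. Then choose $k$ so that $\varphi_h*f_1$ is close to $\varphi_h*f_0$. By (9.1), this can be done so that

$$J(f_1)>\gamma J(\varphi_h*f_1).$$

If $f_1\in\mathcal U_N$, the proof is finished. Otherwise $R_n(f_1)\le\gamma O_n(f_1)\to0$. Under $f_1$, it follows that $\tilde f_n\to f_1$ in $L^1$ in probability, while $\hat f_{\varphi_h}\to\varphi_h*f_1$. Hence, for some $n\ge N$,

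$$E_{f_1}J(\tilde f_n)>\gamma E_{f_1}J(\hat f_{\varphi_h}).\tag{9.2}$$

Keep this $n$, and draw the sample from the random density $f_2$. Except when two observations share a cell, which has probability at most $n^2/l$, the sample can be coupled with one from $f_1$. Given the sample, the choices in unvisited cells retain their original law. The visited cells have volume at most $n/l$, so by (6.2) they contribute at most $(n/l)^\alpha$ to $\int f_2^\alpha g^\beta$.

Thus, for any density-valued estimator $g$, the average of $E_{f_2}D(f_2,g)$ tends to $E_{f_1}J(g)$ as $l\to\infty$. By (9.2), some realization of $f_2$ belongs to $\mathcal U_N$. ∎

**Proof of Theorem 4.** For $k\ge1$ put $n_k=2^{6^k}$ and $m_k=n_k^{-1/3}$, and put $m_0=1-\sum_{k\ge1}m_k$. Let $f$ be the mixture, with weights $m_k$, of the uniform densities on $[0,\tau_k]^d$. Here $\tau_0=1$, and the $\tau_k$ decrease so quickly that

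$$n_k^2\,\tau_k^{d/4}\,\tau_{k-1}^{-d}\to0.\tag{9.3}$$

Write $n,m,\tau$ for $n_k,m_k,\tau_k$. With probability tending to one:

- no observation comes from a component later than $k$;
- the number $N$ of observations from component $k$ lies in $[nm/2,2nm]$;
- any two observations not both from component $k$ are at distance at least $\tau^{1/4}$.

Let $U(h)$ be the average of $\varphi_h((X_i-X_j)/\tau)$ over distinct pairs from component $k$. Given $N$, this is a $U$-statistic of uniform points in the unit cube. Its mean lies in $(0,1]$ and, by Parseval's identity, decreases in $h$. Its variance is at most $4/N+CN^{-2}h^{-d}$.

The variable $U^*=\sup_hU(h)$ is bounded in probability. To see this, fix a small $t>0$ and put $h_0=(t/N^2)^{1/d}$. With probability at least $1-Ct$, all rescaled distances exceed $\sqrt d\,h_0$, and then $U(h)\le U(h_0)$ for $h\le h_0$. For $h\ge1$, $U(h)\le1$. In between, the bound $\varphi_h\le2^d\varphi_{h'}$ for $h\le h'\le2h$ reduces the supremum to the points $2^ih_0\le2$. The variances at these points sum to at most $C/t+o(1)$, so Chebyshev's inequality applies.

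Since $nm^2\to\infty$, with probability tending to one,

$$LS(\varphi_\tau)\le\tau^{-d}\Big[\frac1n+\frac{N(N-1)}{n^2}\{U(\sqrt2)-2U(1)\}\Big]+1\le-cm^2\tau^{-d}.$$

For any $K_\mu$, put $\mu_0=\mu((0,\sqrt\tau\,])$. Dropping the nonnegative term of $LS$ gives, for large $k$,

$$LS(K_\mu)\ge-8\mu_0m^2\tau^{-d}U^*-2\tau^{-d/2}-2 .$$

By (9.3), $m^2\tau^{-d/2}\to\infty$. So every $K_\mu$ within 1 of the infimum of $LS$ has $\mu_0\ge c/U^*$. For large $k$, this exceeds a fixed $c'>0$ with probability at least $1/2$.

Let $V$ be the union of the balls $B(X_i,\tau^{1/4})$. Then $\int_V\hat f_{K_\mu}\ge c'/2$, whereas

$$F(V)\le2m+Cn\tau^{d/4}\tau_{k-1}^{-d}\to0 .$$

This proves the theorem. ∎
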